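# Tikhonov Is the Only Piecewise Smooth Spectral Filter for Which Regularized FOCUSS Always Converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine which spectral filters can be used to regularize the FOCUSS algorithm without losing guaranteed convergence. We consider real data, any exponent $p\le1$, and any fixed, bounded, piecewise $C^1$ filter that tends to $0$ at the origin and to $1$ at infinity. Tikhonov filters are shown to be the only ones for which the iteration always converges. For every other filter, including the truncated SVD, we construct nearly orthonormal dictionaries on which the dominant coefficients follow any prescribed periodic pattern forever. This happens from the minimum norm initialization and persists under small perturbations of the data. More generally, on a suitable dictionary, three iterations approximate any given continuous self-map of a cube on a group of rescaled coefficients. The dictionaries depend on the filter and may be very large.

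## 1 Introduction

This paper asks how far the convergence theory of regularized FOCUSS can be extended. Rao and Kreutz-Delgado [1], following [2], name two ways of protecting the weighted least squares steps of the algorithm against noise: Tikhonov regularization and the truncated SVD (TSVD). They derive the first from a MAP criterion and give a convergence theorem for $\lambda>\|b\|^2/n$. The restriction on $\lambda$ was later removed by a descent argument [3]. It is natural to look for a similar cost function and convergence theorem for the TSVD, or at least for a smoothed version of it.

We show that neither exists. Among the filters defined in Section 2, every departure from the Tikhonov form produces an open set of problems on which FOCUSS does not converge. In Section 3 the dominant coefficients are made to follow an arbitrary periodic pattern. In Section 4 the iteration is made to approximate an arbitrary continuous map of a cube. These are worst case constructions, and we do not estimate their dimension.

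The closest work we know on modified inner solves is by Fornasier et al. [4]. They prove convergence results for reweighted least squares with conjugate gradient steps whose errors tend to zero, and remark that divergence may be observed otherwise. We know of no earlier classification of filters. Section 4 is in the spirit of the universality theorem for replicator dynamics in [5], but the construction is different.

## 2 Regularizing FOCUSS with a Spectral Filter

Let $A$ be a real $m\times n$ matrix with columns $a_i$, and let $b\in\mathbb R^m$. Fix $p\le1$ and put
$$\alpha=2-p,\qquad \gamma_i=|x[i]|^\alpha,\qquad \Gamma=\Gamma(x)=\operatorname{diag}(\gamma_i),\qquad W=\Gamma^{1/2}.$$
Unmarked norms are Euclidean or spectral.

A *filter* is a bounded, right continuous function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$ and $\lim_{t\to\infty}f(t)=1$, which is $C^1$ on a set $U$ obtained by deleting finitely many points from $(0,\infty)$. FOCUSS with filter $f$ is the iteration $x_{k+1}=T_{A,b}(x_k)$, where
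$$T_{A,b}(x)=W(AW)^+f(A\Gamma A^T)\,b. \tag{1}$$
Thus the component belonging to a singular value $\sigma$ of $AW$ is multiplied by $f(\sigma^2)$.

The *Tikhonov filters* $f(t)=t/(t+\lambda)$, $\lambda>0$, give the algorithm of [1]. Other examples are the TSVD filter $1_{\{t\ge\lambda\}}$, iterated Tikhonov $1-(\lambda/(t+\lambda))^r$, Showalter's filter $1-e^{-t/\lambda}$, and smoothed cutoffs such as $t^r/(t^r+\lambda^r)$; see [6, 7] for background.

If $A$ is square and invertible, $G=A^TA$ and $b=Az$, then (1) becomes
$$T_{A,b}(x)=A^{-1}f(A\Gamma A^T)b=f(\Gamma G)z. \tag{2}$$

A small example shows what can go wrong. Use the TSVD with $\lambda=1.005$ and $0\le p\le1$, and let
$$v=(-3,2,2)^T/\sqrt{17},\qquad A=20I-19vv^T,\qquad b=A\mathbf 1.$$
At $x_0=A^+b=\mathbf 1$ the direction $v$ is truncated, so $x_1=(20,15,15)^T/17$. At $x_1$,
$$\|(AW)^{-1}\|^2\le\|W^{-1}v\|^2+\|W^{-1}\|^2/400<0.987+0.004<1/\lambda .$$
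(By convexity it suffices to check $\alpha=1,2$.) Nothing is truncated, and $x_2=x_0$. One might blame the jump in the filter, but Section 3 shows that smoothing it does not help.

### 2.1 Convergence for Tikhonov Filters

The positive half of our classification is essentially known. It combines the descent property of [3] with the Łojasiewicz argument of [8]. We include a proof covering the whole sequence and all $p\le1$.

**Theorem 1** *If $f$ is a Tikhonov filter, the iterates converge for all $A$, $b$ and $x_0$.*

*Proof:* Zero entries stay zero, so after dropping some columns and finitely many iterations we may assume there are none. Let $w$ be the diagonal of $W$, and let $+$ mark the next iterate. Then $x^+[i]=w_i^2a_i^Ty$, where $y=(A\Gamma A^T+\lambda I)^{-1}b$, and $|a_i^Ty|\le\mu$ for a constant $\mu$ independent of $\Gamma$.

The vector $x^+$ minimizes $\|A\xi-b\|^2/\lambda+\sum\xi[i]^2/w_i^2$ over $\xi$, with minimum value $\Theta(w)=b^Ty$. A weighted least squares solution of a system of full column rank lies in the convex hull of the solutions of its nonsingular square subsystems [9]. Hence the iterates are bounded.

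For $p<1$, call $i$ *dying* if $\mu|x_k[i]|^{\alpha-1}\le1/4$ for some $k$. From then on $w_i^+\le w_i/2$, and we discard the earlier iterations. The other weights are bounded away from zero. For $p=1$, call no index dying. Put $\Psi(w)=\Theta(w)+\sum\psi_i(w_i)$, where $\psi_i(t)=(\mu^2+1)t^2$ for dying $i$, and otherwise $\psi_i(t)=(\alpha/p)t^{2p/\alpha}$, read as $2\ln t$ if $p=0$.

First update the weights that are not dying. This lowers $\Psi$ by at least the sum of their terms $g_i(w_i)-g_i(w_i^+)$, where
$$g_i(t)=x^+[i]^2/t^2+\psi_i(t),\qquad g_i'(t)=2t^{-3}\big(t^{4/\alpha}-(w_i^+)^{4/\alpha}\big).$$
Each term is at least a positive constant times $(w_i-w_i^+)^2$, and $\partial_i\Psi(w)=g_i'(w_i)=O(|w_i-w_i^+|)$. For $p<1$ this holds because these weights stay in a compact subset of $(0,\infty)$. For $p=1$ the term equals $(w_i^2-(w_i^+)^2)^2/w_i^2$, and $w_i^+/w_i\le\sqrt\mu$.

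Next update the dying weights. Since $\partial\Theta/\partial\gamma_i=-(a_i^Ty)^2$, each lowers $\Psi$ by at least $(w_i-w_i^+)^2$, and $\partial_i\Psi(w)=O(w_i)=O(w_i-w_i^+)$. Altogether,
$$\Psi(w)-\Psi(w^+)\ge c\|w^+-w\|^2,\qquad \|\nabla\Psi(w)\|\le C\|w^+-w\|.$$
The function $\Psi$ is analytic near a cluster point $w_*$. There, as in [8], the Łojasiewicz inequality bounds $\|w^+-w\|$ by a constant times the decrease of $(\Psi-\Psi(w_*))^\theta$, for some $\theta>0$. These bounds telescope, so the weights converge to $w_*$. Finally, $x^+$ is a continuous function of $w$. ∎

## 3 Basis Selection with Other Filters

Our method is to append many almost orthogonal columns. Each barely feels the original columns, but together they change the filter that acts on them.

There is a compact interval $I_0\subset U$ on which
$$|\alpha sf'(s)|<f(s). \tag{3}$$
Indeed, otherwise $|f'(s)|\ge1/(2\alpha s)$ for all large $s$, and $f$ would be unbounded. (All intervals are nondegenerate.) Write $F[t,s]=(F(t)-F(s))/(t-s)$, with $F[s,s]=F'(s)$, and define
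$$\Delta_sF(t)=tF[t,s],\qquad V=\operatorname{span}\big(\{f\}\cup\{\Delta_sf:s\in I_0\}\big).$$
Members of $V$ are continuous on $U$, are $C^1$ on $U\setminus I_0$, and have finite limits at infinity. We will see that each original column can be given its own function from $V$.

For a Tikhonov filter, $\Delta_sf=\lambda f/(s+\lambda)$, so $V$ is one-dimensional. **From here on, $f$ is not a Tikhonov filter**, except in Corollary 1. We call $f$ *rational* if it agrees with a rational function on $U$. It then does so on $[0,\infty)$, and we take $U=(0,\infty)$.

### 3.1 The Available Functions

The first lemma adapts the duality proof of Runge's theorem.

**Lemma 1** *If $f$ is rational, then $V$ contains a function $E$ with $tE(t)\to1$ as $t\to\infty$. Otherwise $V$ is dense in $C^1(I_1)$ for some compact interval $I_1\subset U\setminus I_0$.*

*Proof:* In the rational case write $f(t)=1-a/t+O(t^{-2})$. Then
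$$\Delta_sf(t)-(1-f(s))f(t)=\frac{(s+a)(1-f(s))-a}{t}+O(t^{-2}).$$
If the numerator vanished for all $s\in I_0$, then $f(s)=s/(s+a)$. Boundedness and $f(0)=0$ would force $a>0$, which is the excluded Tikhonov case. This gives $E$.

Now suppose that $V$ is dense in $C^1(I)$ for no compact interval $I\subset U\setminus I_0$. We show that $f$ is rational. Multiplication by $t$ is invertible on $C^1(I)$. So for each $I$ there is a nonzero continuous functional $\nu$ on $C^1(I)$, acting in the variable $t$, with
$$\nu\!\left(\frac{f(t)}{t-s}\right)=f(s)\,\nu\!\left(\frac1{t-s}\right),\qquad s\in I_0. \tag{4}$$
The transform $s\mapsto\nu(1/(t-s))$ of any such functional is holomorphic on the Riemann sphere minus $I$ and vanishes at infinity. It is identically zero only for the zero functional, as one sees by expanding at infinity and using the density of polynomials.

By (4), $f|_{I_0}$ therefore extends meromorphically to the sphere minus $I$. The extensions for two disjoint intervals agree on their connected common domain. Hence $f|_{I_0}$ extends to a rational function $\rho$.

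If $f\ne\rho$ somewhere on $U$, choose $I\subset U\setminus I_0$ on which $\rho$ has no pole and $f-\rho$ has no zero. For this interval (4) reads
$$\nu\!\left(\frac{f(t)-\rho(t)}{t-s}\right)=-\nu(\rho[t,s]).$$
The right side is rational in $s$, with no pole on $I$. So the left side extends to an entire function vanishing at infinity, and is zero. Thus $\nu((f-\rho)\varphi)=0$ for all $\varphi\in C^1(I)$. This gives $\nu=0$, a contradiction. ∎

Fix an integer $\tau\ge2$. Indices of cycles and traps are read modulo $\tau$. A *stable cycle* of $H\in V$ is a sequence $c(k)>0$ with the following properties:

- $c(k+1)=H(c(k)^\alpha)$, and $H$ is $C^1$ near each $c(k)^\alpha\in U$.
- The product of the $\tau$ derivatives of $c\mapsto H(c^\alpha)$ along the cycle has modulus less than one.

Constant cycles are allowed. The parameter search in the next proof is a standard device for interval maps [10].

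**Lemma 2** *Some $H\in V$ has a stable cycle whose shifts, together with the constants, span all $\tau$-periodic sequences.*

*Proof:* It suffices to find a stable cycle with $c(0)<\dots<c(\tau-1)$. Indeed, if $\omega^\tau=1$ and $\omega\ne1$, then
$$(1-\omega)\sum_{k=0}^{\tau-1}c(k)\omega^k=\sum_{k=1}^{\tau-1}\big(c(k)-c(k-1)\big)(\omega^k-1)$$
has negative real part (the Eneström–Kakeya argument). So no Fourier coefficient of $c$ vanishes.

If $f$ is not rational, take interior points $s_0<\dots<s_{\tau-1}$ of $I_1$ and a $C^1$ function equal to $s_{k+1}^{1/\alpha}$ near each $s_k$. By the contraction principle, any sufficiently close $C^1$ approximation $H\in V$ has the required cycle.

If $f$ is rational, all members of $V$ are rational and vanish at $0$. Since $f$ and $E$ are independent, some nonzero $F\in V$ has a positive zero. Let $\bar c$ be the first positive zero of $\chi(c)=F(|c|^\alpha)$. After rescaling $F$, the function $\chi$ is positive on $(0,\bar c)$ and increases strictly up to its first local maximum $\chi(c_*)=1$.

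Let $c_j$ be the $j$th iterate of $c_*$ under $\sigma\chi$, so that $c_1=\sigma$. Put $M(\sigma)=\max_{2\le j\le\tau}c_j$. Because $\chi'(c_*)=0$, we have $c_j=\sigma+O((\sigma-c_*)^2)$, and so $M(\sigma)>c_*$ for $\sigma$ slightly above $c_*$. Also $M(\bar c)=0$. Choose $\sigma\in(c_*,\bar c)$ with $M(\sigma)=c_*$.

If $c_j=c_*$ with $2\le j<\tau$, then $c_{j+1}=\sigma>c_*$, which is impossible. Hence $c_\tau=c_*$, and $c_2,\dots,c_\tau\in(0,c_*]$. Since $\chi$ increases there and $c_\tau<c_{\tau+1}=\sigma$, we get $c_2<\dots<c_{\tau+1}$. This cycle of $H=\sigma F$ contains a critical point, so it is stable. ∎

### 3.2 Constructing Dictionaries

A *network* consists of a positive definite matrix $G$ with unit diagonal, called its Gram matrix, and one function $F_j\in V$ for each column. Its map is
$$T(x)=\sum_jF_j(\Gamma G)e_j. \tag{5}$$
If $F_j=z[j]f$ for all $j$, this is the FOCUSS map (2) with $A=G^{1/2}$ and $b=Az$.

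Nonempty compact sets $K_0,\dots,K_{\tau-1}$ form a *trap* for maps $T_0,\dots,T_{\tau-1}$ if $T_k$ is continuous on $K_k$ and $T_k(K_k)\subset\operatorname{int}K_{k+1}$. For a single map we take all $T_k$ equal. A trap survives continuous, uniformly small changes of the maps. It is *regular* for $G$ if the spectrum of $\Gamma(x)G$ lies in $U$ at each of its points.

A *box* is a product of compact intervals. An *$\eta$-extension* of a trap is a trap $K_k\times B_k$ for a map $\bar T$ in more variables, where each $B_k$ is a box and the first block of $\bar T(x,x')$ is at distance less than $\eta$ from $T_k(x)$ on $K_k\times B_k$.

We use the following fact, which follows by approximating with finitely many polynomials.

**(C)** *Let $Z\subset\mathbb R$ and $\mathcal F\subset C(Z)$ be compact. Then $\|F(S)-F(S')\|\to0$ as $\|S-S'\|\to0$, uniformly over $F\in\mathcal F$ and over symmetric matrices $S,S'$ of any size with spectra in $Z$.*

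**Lemma 3** *Let a network with map $T$ be given. For $\ell=1,\dots,r$, let $w_\ell$ be a vector and let $c_\ell$ be a stable cycle of $H_\ell\in V$. Suppose that the maps*
$$T_k(x)=T(x)+\sum_\ell\big(\Delta_{c_\ell(k)^\alpha}H_\ell\big)(\Gamma G)\,w_\ell \tag{6}$$
*have a regular trap. For each $\ell$, append $N$ columns carrying the function $H_\ell$, using the Gram matrix*
$$\bar G=\begin{pmatrix}G&C\\C^T&I\end{pmatrix},$$
*where the $N$ columns of $C$ in class $\ell$ equal $Gw_\ell/N$. For every $\eta>0$ and all large $N$, the enlarged network has a regular $\eta$-extension of the trap. On its $k$th set, the coordinates of class $\ell$ are within $\eta$ of $c_\ell(k)$.*

*Proof:* We have $\|C\|=O(N^{-1/2})$, so $\bar G$ is positive definite for large $N$. By stability, there are arbitrarily short intervals around the points $c_\ell(k)$ that form a trap for $c\mapsto H_\ell(c^\alpha)$. Use them as the sides of $B_k$.

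On $K_k\times B_k$, write $\bar\Gamma=\operatorname{diag}(\Gamma,\Gamma')$, and compare $M=\bar\Gamma\bar G$ with $M_0=\operatorname{diag}(\Gamma G,\Gamma')$. Conjugation by $\bar\Gamma^{1/2}$, whose condition number is bounded independently of $N$, turns them into symmetric matrices at distance $O(N^{-1/2})$. For large $N$ their spectra therefore lie in a fixed compact set $Z\subset U$.

For a new index $j$ in class $\ell$, we have $(M-\gamma_jI)e_j=N^{-1}(\Gamma Gw_\ell,0)$. Hence
$$H_\ell(M)e_j=H_\ell(\gamma_j)e_j+N^{-1}H_\ell[M,\gamma_j]\,(\Gamma Gw_\ell,0). \tag{7}$$
The functions $H_\ell[\cdot,\gamma_j]$ lie in a fixed compact subset of $C(Z)$. Insert (7) in (5). By (C), replacing $M$ by $M_0$ changes the sum by $o(1)$ as $N\to\infty$, uniformly on $K_k\times B_k$.

After this replacement, coordinate $j$ equals $H_\ell(\gamma_j)$. The first block equals (6), with $\Delta_{c_\ell(k)^\alpha}H_\ell$ replaced by the average of $\Delta_{\gamma_j}H_\ell$ over class $\ell$. Choosing the intervals short enough, and then $N$ large enough, proves the claim. ∎

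**Lemma 4** *Let a network with Gram matrix $G$ have a regular trap, let $x^*\in\operatorname{int}K_0$, and let $\eta>0$. There are an integer $n$, an invertible $n\times n$ matrix $A$ with unit norm columns, and a vector $b$ such that:*

1. *$\|A-\operatorname{diag}(G^{1/2},I)\|<\eta$ and $\|b\|^2<\eta n$.*
2. *$T_{A,b}$ has an $\eta$-extension $(\bar K_k)$ of the trap, whose added coordinates have modulus at most $1+(\max I_0)^{1/\alpha}$. The same sets are an $\eta$-extension for all nearby $(A,b)$.*
3. *$A^{-1}b$ lies in the interior of $\bar K_0$ and has first block $x^*$.*

*Proof:* We make two extensions, each with error less than $\min(\eta,1)/2$.

Write $F_j=z[j]f+\sum_\ell\omega_\ell[j]\Delta_{s_\ell}f$ with $s_\ell\in I_0$, and put $\zeta_\ell=s_\ell^{1/\alpha}/f(s_\ell)$. By (3), the constant $s_\ell^{1/\alpha}$ is a stable cycle of $H_\ell=\zeta_\ell f$. Apply Lemma 3 to the network with functions $z[j]f$, taking $w_\ell=\omega_\ell/\zeta_\ell$. Then (6) is the given network map. All functions in the enlarged network are multiples of $f$, so its map is $T_{A_1,b_1}$ with $A_1=\bar G^{1/2}$. By (C), $A_1$ is as close as desired to $\operatorname{diag}(G^{1/2},I)$.

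It remains to arrange the initialization. Complete $x^*$ to an interior point $x^\circ$ of the first set of the new trap, and put $r=b_1-A_1x^\circ$. For small fixed $\theta>0$ and a new large integer $N$, let $\kappa=(1-\theta^2\|r\|^2/N)^{1/2}$ and
$$A=\begin{pmatrix}A_1&\theta r\mathbf 1^T/\sqrt N\\0&\kappa I_N\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\ \kappa\mathbf 1/(\theta\sqrt N)\end{pmatrix}.$$
The columns have unit norm, and $A^{-1}b=(x^\circ,\mathbf 1/(\theta\sqrt N))$. The norms of $A$, $A^{-1}$ and $b$ are bounded in $N$. Part 1 holds for small $\theta$ and large $N$.

Let the old coordinates $x$ lie in their trap and the last $N$ coordinates in $[-\delta,\delta]$. Then $S=A\Gamma A^T$ is within $O(\delta^\alpha)$ of $\operatorname{diag}(A_1\Gamma(x)A_1^T,0)$. For small $\delta$, both spectra and $[0,\delta^\alpha]$ lie in a fixed compact set $Z\subset U\cup\{0\}$, on which $f$ is continuous. By (2) and (C), the old block of $T_{A,b}$ tends to $T_{A_1,b_1}(x)$ as $\delta\to0$, uniformly in $N$. Fix a sufficiently small $\delta\le1$.

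For each of the last $N$ indices $j$, we have $\|(S-\kappa^2\gamma_jI)e_j\|=O(N^{-1/2})$. For every $\beta>0$ there is a constant $C_\beta$ with $|f(t)-f(s)|\le\beta+C_\beta|t-s|$ on $Z$. The spectral theorem now gives $\|f(S)e_j-f(\kappa^2\gamma_j)e_j\|\to0$. Consequently
$$\kappa\,T_{A,b}[j]=e_j^Tf(S)b=f(\kappa^2\gamma_j)b[j]+o(1)=o(1)$$
uniformly. For large $N$ these coordinates start and remain in $(-\delta,\delta)$.

Finally, (2) is jointly continuous in $(A,b,x)$ wherever the spectrum of $A\Gamma A^T$ lies in $U\cup\{0\}$. Compactness gives the statement about nearby data. ∎

**Lemma 5** *Let $G$ be positive definite with unit diagonal. Let $u_0,\dots,u_{\tau-1}$ and $v$ be vectors, with $v=0$ unless $f$ is rational. Suppose that the maps*
$$R_k(y)=u_k+G^{-1}\Gamma(y)^{-1}v \tag{8}$$
*have a trap $(K_k)$ of points without zero entries. Let $\eta>0$. For every large $\Lambda$, some network has a regular $\eta\Lambda$-extension of the trap $(\Lambda K_k)$ of the maps $x\mapsto\Lambda R_k(x/\Lambda)$. Its Gram matrix is within $\eta$ of $\operatorname{diag}(G,I)$, and the added coordinates are bounded independently of $\Lambda$.*

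*Proof:* Take $H$ and $c$ from Lemma 2. Put $H_\ell=H$ and $c_\ell(k)=c(k+\ell)$ for $\ell=1,\dots,\tau$. The limit of $\Delta_{c_\ell(k)^\alpha}H$ at infinity is $H(\infty)-c(k+\ell+1)$. By the spanning property, there are vectors $z$ and $w_\ell$ with
$$z+\sum_\ell\big(H(\infty)-c(k+\ell+1)\big)w_\ell=u_k\quad\text{for all }k.$$
In (6), use the vectors $\Lambda w_\ell$ and the functions $F_j=\Lambda z[j]f+\Lambda^{1+\alpha}v[j]E$, omitting the last term if $v=0$. Since $\Gamma(\Lambda y)=\Lambda^\alpha\Gamma(y)$, we have $\Lambda^{-1}T_k(\Lambda y)\to R_k(y)$ uniformly on $K_k$. The spectra lie in $U$ for large $\Lambda$. Apply Lemma 3. ∎

### 3.3 Nonconvergence Results

**Theorem 2** *Let $p\le1$ and let $f$ be a filter that is not a Tikhonov filter. Let $y_0,\dots,y_{\tau-1}\in\mathbb R^d$ and $\epsilon>0$. There are $n>d$, an $n\times n$ matrix $A$ with unit norm columns, a vector $b$ and a number $\Lambda>0$ such that*
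$$\|A-I\|<\epsilon,\qquad \|b\|^2<\epsilon n, \tag{9}$$
*and the iterates started at $x_0=A^+b$ satisfy*
$$\big\|\Lambda^{-1}x_k-(y_{k\bmod\tau},0)\big\|_\infty<\epsilon\quad\text{for all }k\ge0. \tag{10}$$
*The estimate (10) persists under all sufficiently small perturbations of $A$, $b$ and $x_0$.*

*Proof:* Choose boxes $K_k$ whose points have no zero entries and are within $\epsilon/2$ of $y_k$. Let $u_k$ be their centers. They form a trap for (8) with $G=I$ and $v=0$. Apply Lemma 5 and then Lemma 4, with $\eta$ small. The added coordinates are bounded independently of $\Lambda$, so their moduli are below $\epsilon\Lambda$ when $\Lambda$ is large. Every orbit starting in $\bar K_0$ then satisfies (10), also for nearby data. ∎

For example, the $y_k$ may be the indicator vectors of any list of subsets of $\{1,\dots,d\}$. With $\epsilon<1/2$, thresholding the iterates at $\Lambda/2$ selects these subsets in rotation forever.

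**Corollary 1** *For any filter $f$ and any $p\le1$, the following are equivalent.*

1. *$f$ is a Tikhonov filter.*
2. *The iterates converge for all $A$, $b$ and $x_0$.*
3. *For each $n$, the iterates started at $A^+b$ converge for a dense set of $(A,b)\in\mathbb R^{n\times n}\times\mathbb R^n$.*

*If these fail, there is a nonempty open set of data for which no function $J$ satisfies $J(T_{A,b}(x))<J(x)$ whenever $T_{A,b}(x)\ne x$.*

*Proof:* Theorem 1 shows that 1 implies 2, and clearly 2 implies 3. If 1 fails, apply Theorem 2 with $\tau=2$, $y_0=e_1$, $y_1=e_2$ and $\epsilon=1/4$. Then 3 fails. Moreover $T_{A,b}^2$ maps the box $\bar K_0$ continuously into itself. Brouwer's theorem gives an orbit of period exactly two, along which no function can decrease strictly. ∎

### 3.4 Practical Considerations

By (9), neither near orthogonality nor a small value of $\|b\|^2/n$, the condition used in [1], restores convergence.

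The examples can be made underdetermined, with arbitrarily large $n/m$. Replace $(A,b)$ by $(\operatorname{diag}(A,A'),(b,0))$, where $A'$ is any wide matrix of full row rank. The new coordinates start at zero and are mapped to zero. Suppose that $g(t)=f(t)/t$ has a finite limit at $0$, as it does for the TSVD, iterated Tikhonov and Showalter filters. Then $T_{A,b}(x)=\Gamma A^Tg(A\Gamma A^T)b$ is jointly continuous near the product of the trap with a small box around zero, so these examples also survive perturbation.

The failure carries over to the multiple measurement vector algorithm of [1], used with the same filter. For $B=bc^T$ with $\|c\|=1$, its iterates are $x_kc^T$.

The results concern a fixed filter and make no claim about typical dictionaries. Also, (10) is an entrywise estimate, and the many small coordinates may carry much of the energy.

## 4 Approximating Arbitrary Dynamics

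Let $Q=[1,2]^d$, let $\Phi:Q\to Q$ be continuous, and set $\tau=3$. Given a box $K_0$, let $\pi:K_0\to Q$ rescale its first $d$ sides to $[1,2]$ and discard the other coordinates. A network *models $\Phi$ within $\epsilon$* if $\|G-I\|<\epsilon$ and it has a regular trap, with $K_0$ a box, such that
$$\|\pi(T^3(x))-\Phi(\pi(x))\|_\infty<\epsilon\quad\text{on }K_0. \tag{11}$$

We may replace $\Phi$ by any close uniform approximation, and so may assume $\Phi(Q)\subset\operatorname{int}Q$. We also use the following observation. If a composition of three maps, continuous on open domains, sends a compact set into its interior, then small closed neighborhoods of the intermediate images complete that set to a trap.

### 4.1 Nonrational Filters

**Lemma 6** *If $f$ is not rational, then for every $\epsilon>0$ some network models $\Phi$ within $\epsilon$.*

*Proof:* By the Stone–Weierstrass theorem, we may take $\Phi(\xi)=C\cos(\Omega\xi+\beta)$, with the cosine acting entrywise. For $0<\kappa\le1$, define a map $R$ on triples $(\xi,u,u')$ by
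$$\xi^+=C(u-u')/\kappa,\qquad u^+=\Omega\xi+\beta+\kappa\cos u,\qquad u'^+=\Omega\xi+\beta .$$
Along any orbit, $\xi_{k+2}=C\cos u_k$. Hence $\xi_3=\Phi(\xi_0)+O(\kappa)$, while $u_3$ and $u_3'$ are bounded independently of the initial point and of $\kappa$. For a large box $B$ and small $\kappa$, the box $Q\times B$ is therefore the first set of a trap on which (11) holds for $R$.

Writing $y=(\xi,u,u')$, this map has the form
$$R(y)[i]=\psi_i(y[i])+\sum_{j\ne i}L_{ij}y[j]$$
with continuous $\psi_i$. It suffices to approximate it uniformly on the trap by a network, after rescaling the coordinates.

Choose disjoint closed intervals $Z_i\subset I_1$ with interior points $t_i$, and put $m_i=t_i^{1/\alpha}$. Use the coordinates $x[i]=m_i+\delta y[i]$, with $\delta$ so small that $\gamma_i\in\operatorname{int}Z_i$ on the trap. Define
$$\beta_{ij}=\frac{L_{ij}(t_i-t_j)^2}{\alpha t_im_j^{\alpha-1}},\qquad h_i(t)=m_i+\delta\psi_i\!\left(\frac{t^{1/\alpha}-m_i}{\delta}\right)-\sum_{j\ne i}\frac{\beta_{ij}t}{t-t_j}.$$
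Let $G=I+\theta(\mathbf 1\mathbf 1^T-I)$. Let $F_j\in C(I_1)$ equal $h_j$ on $Z_j$ and the constant $\beta_{ij}/\theta$ on $Z_i$ for $i\ne j$.

As $\theta\to0$, the matrix $\Gamma G$ has one eigenvalue tending to each $\gamma_i$. Expanding the resolvent shows that the corresponding spectral projectors satisfy
$$\Pi_ie_i=e_i+O(\theta),\qquad \Pi_ie_j=\frac{\theta\gamma_i}{\gamma_i-\gamma_j}e_i+O(\theta^2)\quad(j\ne i).$$
Coordinate $i$ of (5) therefore tends uniformly to
$$\begin{aligned}h_i(\gamma_i)+\sum_{j\ne i}\frac{\beta_{ij}\gamma_i}{\gamma_i-\gamma_j}
&=m_i+\delta\psi_i(y[i])+\sum_{j\ne i}\frac{\beta_{ij}\gamma_i(\gamma_j-t_j)}{(\gamma_i-\gamma_j)(\gamma_i-t_j)}\\
&=m_i+\delta R(y)[i]+O(\delta^2).\end{aligned}$$
Choose $\delta$ small, and then $\theta$ small. Finally, use Lemma 1 to replace each $F_j$ by a member of $V$ that is uniformly close to it on $I_1$. The spectra lie in $I_1$, so the trap is regular. ∎

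### 4.2 Rational Filters

Here $V$ is finite-dimensional, and we work with the symmetric couplings in (8). To make information travel in one direction we use a three-phase clock, an idea from parametron circuits [11].

**Lemma 7** *If $f$ is rational, then for every $\epsilon>0$ some network models $\Phi$ within $\epsilon$.*

*Proof:* Let $\varphi$ apply $t\mapsto|t|^{-\alpha}$ entrywise. On any compact subset of $\mathbb R^d$, the functions $(1+\omega^Ty)^{-\alpha}$ with small $\omega$ span a dense space of continuous functions. Indeed, their derivatives in $\omega$ at $0$ give all monomials, as in [12]. Since $\varphi\circ\varphi$ is injective on $Q$, we may take $\Phi=N_2\circ N_1\circ N_0$, where
$$N_0(\xi)=\varphi(\xi),\qquad N_1(\xi)=\mathbf 1+\Omega\varphi(\xi),\qquad N_2(\xi)=C\varphi(\xi),$$
and all intermediate entries are positive. Write $N_k=\beta_k+L_k\varphi$, and complete $Q_0=Q$ to a trap $Q_0,Q_1,Q_2$ of positive vectors.

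Form a vector $\xi$ with three layers, one for the argument of each $N_k$. Let $L$ be the symmetric matrix with zero diagonal blocks whose block $(k+1,k)$ is $L_k$. For a large fixed $\mu$, put
$$P=I+L/\mu,\qquad D=\operatorname{diag}\big(\sqrt{(P^{-1})_{ii}}\big),\qquad G=D^{-1}P^{-1}D^{-1},\qquad v=\mu D^{\alpha-1}\mathbf 1.$$
Then $G$ is positive definite with unit diagonal, and $\|G-I\|<\epsilon/2$. In the coordinates $y=D\xi$, the maps (8) become
$$\xi^+=D^{-1}u_k+(\mu I+L)\varphi(\xi).$$
Choose $D^{-1}u_k$ to equal $\beta_k$ on layer $k+1$ and $h\mathbf 1$ on the other two layers. Let $K_k$ consist of the vectors whose layer $k$ lies in $Q_k$ and whose other entries lie in $[h/2,2h]$.

On $K_k$, the vector $\varphi(\xi)$ is $O(1)$ on layer $k$ and $O(h^{-\alpha})$ elsewhere. So layer $k+1$ of $\xi^+$ is the image of layer $k$ under $N_k$, up to $O(h^{-\alpha})$. All other entries of $\xi^+$ are $h+O(1)$. For large $h$ this is a trap, and three steps act on layer $0$ as $\Phi+o(1)$. Apply Lemma 5 with small $\eta$. Uniform continuity of the three maps gives (11). ∎

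### 4.3 Universality

**Theorem 3** *Let $p\le1$ and let $f$ be a filter that is not a Tikhonov filter. Let $\Phi:Q\to Q$ be continuous, $\xi_0\in\operatorname{int}Q$ and $\epsilon>0$. There are a square matrix $A$ with unit norm columns, a vector $b$ and a box $K$ such that (9) holds, $A^+b\in\operatorname{int}K$, $\pi(A^+b)=\xi_0$, and*
$$T_{A,b}^3(K)\subset\operatorname{int}K,\qquad \sup_{x\in K}\big\|\pi(T_{A,b}^3(x))-\Phi(\pi(x))\big\|_\infty<\epsilon .$$
*The last two properties persist under all sufficiently small perturbations of $A$ and $b$.*

*Proof:* By Lemma 6 or 7, some network models $\Phi$ within $\epsilon/2$. Apply Lemma 4 at an interior point $x^*$ with $\pi(x^*)=\xi_0$, and let $K=\bar K_0$. The network map is uniformly continuous on its trap. For small $\eta$, the extension therefore changes the left side of (11) by less than $\epsilon/2$, also for nearby data. Since $\|G^{1/2}-I\|\le\|G-I\|$, (9) holds as well. ∎

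For the TSVD we have $I_1\subset(0,\lambda)$ and $I_0\subset(\lambda,\infty)$. In the construction of Theorem 3, a fixed number of squared singular values stay near $I_0$, and the rest stay near $I_1$ or near zero. None crosses the threshold, so the same examples apply to truncation at that fixed rank.
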